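\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\mE{\mathbb{E}}
\def\sO{\mathsf{O}}
\def\sR{\mathsf{R}}
\def\reals{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\norm#1{\|#1\|}
\def\en#1{\|#1\|_{\cE}}
\def\fprod#1{\langle#1\rangle}

\begin{document}
\allowdisplaybreaks
\title{A Polynomial Price of Clock Drift for All Uncoupled Methods on Monotone Problems with Inexact Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether asynchronous agents can solve Lipschitz monotone problems at the rate $\cO(1/K)$ without a global clock. Each agent controls one bounded variable and observes only its own component of the operator, up to polynomially small errors. An adversary chooses waiting times in $[1,B]$. For every $B>1$ we show that there is $c>0$ such that, with polynomially many agents $N$, the worst-case relative error after $K$ wake-ups is $\Omega((N/K)^{1-c})$. On $\mu$-strongly monotone problems, halving the distance to the solution takes time $\Omega(\mu^{-1-c})$, whereas $\cO(\mu^{-1})$ suffices with a global clock. The bound covers arbitrary nonlinear, time-varying and agent-specific rules with unlimited memory and private randomness.
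\end{abstract}

\section{Introduction}
Consider $N$ agents, where agent $i$ controls the coordinate $x_i$ of a point in $\Omega\triangleq[-2,2]^N$. Their common task is to
\begin{align}\label{eq:vi}
\hbox{find } x^*\in\Omega \hbox{ with } \fprod{F(x^*),x-x^*}\geq0\quad\forall x\in\Omega,
\end{align}
where $F$ is monotone and Lipschitz. From time to time agent $i$ wakes up, observes $F_i$ at the current point, and changes $x_i$.

Monotone problems with this division of information are common. 1) In \emph{constrained consensus optimization}, the variables are local decisions and multipliers, and $F$ is the primal-dual gradient field of the Lagrangian. 2) In \emph{monotone games}, $F_i$ is the marginal cost of player $i$. 3) In \emph{fixed-point computation}, $F$ is the identity minus a nonexpansive map.

Synchronous methods reach an error of order $1/T$ in $T$ rounds \cite{nem}. Abolfazli, Jalilzadeh and Yazdandoost Hamedani \cite{ajy} asked for this rate when every agent follows its own clock. For their primal-dual method they state the corresponding bound $\cO(N/K)$ after $K$ wake-ups, assuming that all waiting times have one exponential distribution. That assumption retains a weak form of global time: by counting its wake-ups, an agent measures long periods with vanishing relative error. The error no longer vanishes if clock speeds may drift, even by one percent. We ask whether some more elaborate method can keep the synchronous rate on \eqref{eq:vi} in that case.

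\subsection{Literature Review}
Many asynchronous and block-coordinate methods for monotone problems draw the active agent from a fixed distribution \cite{ajy,arock,wu,tran}. Asynchronous stochastic approximation balances unequal update rates through diminishing local step-sizes \cite{borkar,yu}. Deterministic schedules can be handled with a coordination step \cite{ce}, or by exchanging round numbers and waiting \cite{awerbuch}.

Our schedules are partially asynchronous in the sense of \cite{bt}. The closest work is that of Wang, Yi, Zavlanos and Johansson \cite{wang}. They prove that partially asynchronous gradient play converges under a quasidominance condition, and observe that it can diverge otherwise. This concerns one update rule and leaves room for better ones. The negative results in \cite{cm} and \cite{jaggard} concern a given linear iteration and dynamics with restricted memory, respectively. Lower bounds for large classes of algorithms are known in the synchronous case \cite{ox,park} and under a fixed delay \cite{delay}. They do not address uncertainty about time. We know of no earlier published lower bound that separates drifting clocks from a global clock for arbitrary update rules.

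\section{Contributions}
We prove that an arbitrarily small drift changes the \emph{exponent} of the complexity of \eqref{eq:vi}. Theorem \ref{thm} places no restriction on how an agent uses its observations. It therefore covers momentum, anchoring, restarts, adaptive step-sizes and averaging. It also covers attempts to synchronize by encoding signals in the actions.

The proof has two parts. First, we show that a fast method yields an electrical network on the time axis in which a certain approximation defect is always small. Second, we show that every such network has a large defect for a suitable random clock. We build this clock by repeatedly hiding and revealing small delays on disjoint time intervals.

Several ingredients are borrowed. Indistinguishable executions are the standard tool in lower bounds for clock synchronization \cite{ll,fl}. Multipliers for interpolation inequalities come from performance estimation \cite{dt,rtbg}. The extension of monotone data through Kirszbraun's theorem goes back to Minty \cite{minty}. Our choice of scales adapts P\'olya peaks and the rising sun lemma.

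The result has the following limits. The agents are uncoupled: they share no random bits and exchange no time stamps. The feedback has errors, although these can be any inverse power of the horizon. The hard operator is a general monotone one, so methods that rely on a sparse graph or on Lagrangian structure are not excluded. The exponent $c$ that we obtain is small, and we do not determine its best value.

{\bf Organization of the paper.} Section \ref{pre} describes the model, and Section \ref{adv} constructs the random clocks. Section \ref{ana} states and proves the lower bound.

\section{Preliminaries}\label{pre}
The hard instances belong to the following small class.
\begin{assumption}\label{as:F}
$F(x)=\mu(x-x^*)+F_0(x)$, where $0<\mu\leq\frac12$, $x^*\in\{-1,1\}^N$, $F_0(x^*)=0$, and for all $x,y\in\reals^N$,
\[\fprod{F_0(x)-F_0(y),x-y}\geq\norm{F_0(x)-F_0(y)}^2.\]
\end{assumption}
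Such an $F$ is $\mu$-strongly monotone and $2$-Lipschitz.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_U$ for its restriction to an index set $U$. For $U\subset\mathbb Z$, the set $U^{[r]}$ consists of the integers within distance $r$ of $U$. For a function $f$ on the integers, let
\[\Delta_sf(j)\triangleq f(j)-f(j-s),\quad M_sf(j)\triangleq\frac1s\sum_{u=0}^{s-1}f(j-u),\]
and $\nabla\triangleq\Delta_1$. Then $s\nabla M_s=\Delta_s$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the ratio $B$ below. Logarithms are binary.

\subsection{Communication model}
\begin{assumption}\label{as:clock}
All agents start at time $0$, and every waiting time lies in $[1,B]$. An agent $i$ that wakes at time $t$ receives $F_i(x(t))$ plus an error, where $x(t)$ is the state just before the updates made at time $t$. Up to the horizon $T$, the squares of all errors of all agents sum to at most $T^{-2\gamma}\norm{x^*}^2$.
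\end{assumption}
\begin{defn}
In an \emph{uncoupled method}, each action of agent $i$, and its output $\hat x_i$ at time $T$, is a number in $[-2,2]$. It is an arbitrary function of the agent's private random bits and of the list of values that the agent has received. These functions may depend on $i,N,T,B,\mu,\gamma$.
\end{defn}
The total number of wake-ups satisfies $K=\Theta(NT)$.

\subsection{Problem Reformulation}
We will reduce the lower bound to a question about networks. A \emph{network} consists of conductances $\lambda_{tt'}=\lambda_{t't}\geq0$ and ground conductances $\lambda_t\geq0$, finitely many of which are nonzero. Its energy form is
\[\cE(f,f')\triangleq\sum_{t<t'}\lambda_{tt'}(f_t-f_{t'})(f'_t-f'_{t'})+\sum_t\lambda_tf_tf'_t.\]
For random functions we use the semi-inner product $\mE\,\cE(f,f')$ and its seminorm $\en{\cdot}$. Since an edge has two ends, functions with disjoint supports satisfy
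\begin{align}\label{eq:disj}
\textstyle\en{\sum_pf_p}^2\leq2\sum_p\en{f_p}^2.
\end{align}

A \emph{class} $\cC$ is a linear space of random functions on a finite probability space that is closed under truncation to $[0,1]$. Let $V(\cC)\triangleq\min_{f\in\cC}\en{\ones-f}^2$. Truncation does not increase this energy, so there is a minimizer $z(\cC)$ with values in $[0,1]$. The residual $\ones-z(\cC)$ is orthogonal to $\cC$. Hence, for $\cC\subset\cC'$,
\begin{align}\label{eq:pyth}
V(\cC)-V(\cC')&=\en{z(\cC')-z(\cC)}^2\nonumber\\
&=\min_{f\in\cC}\en{z(\cC')-f}^2.
\end{align}

\section{Proposed Adversary}\label{adv}
Fix an integer $g\geq6$ with $(g+10)/(g-3)\leq B$. We place all wake-ups at multiples of $1/(g-3)$, called \emph{slots}. In this section and in the lemmas, $T$ denotes the number of slots, and it is sufficiently large in terms of $g$ and $\gamma$.

The clock of an agent has two independent random layers. The first maps slots to \emph{ticks}. Slot $t$ belongs to tick $j$ if $\psi(j)\leq t<\psi(j+1)$, where $\psi(1)=1$. The function $\psi$ is linear on consecutive blocks of ticks, with independent slopes in $[1,1+1/g]$. The first block has $\lceil T^{4/5}\rceil$ ticks. The value $\tau$ of $\psi$ at its end has density
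\[\varrho(\tau)\propto\exp(-|\tau-\tau_0|/T^{3/4})\]
on the interval of possible values, whose midpoint is $\tau_0$. Every later block has $\lceil T^{1/10}\rceil$ ticks and a uniformly distributed slope.

A form $\cE_0$ on the slots induces a form $\cE$ on the ticks: evaluate a function of the ticks at each slot, apply $\cE_0$, and average over $\psi$. This is again the form of a network.

The second layer will be adapted to $\cE$.
\begin{defn}
A \emph{design} consists of an \emph{onset} tick and finitely many disjoint intervals of ticks $[p-r_p,p]$, called \emph{gaps}. Each gap has an independent Bernoulli bit $\omega_p$ and a \emph{reveal tick} after $p$. The \emph{local time} at tick $j$ is
\begin{align*}
\phi(j)&\triangleq j-\textstyle\sum_p\omega_p\eta_p(j),\\
\eta_p(j)&\triangleq\big\lfloor\max\{0,\min\{j-p+r_p,\,p-j\}\}/g\big\rfloor.
\end{align*}
The $\sigma$-field $\cF_j$ is generated by the bits with reveal tick at most $j$.
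\end{defn}
If $\omega_p=1$, local time falls behind in gap $p$ and catches up by its end. The map $\phi$ sends each gap into itself, fixes all other ticks, and has increments in $\{0,1,2\}$.

No two consecutive local times can be skipped by $\phi$. For each $k\geq1$, pick a local time that is never skipped from $\{gk,gk+1\}$, and another from $\{gk+2,gk+3\}$. This gives two disjoint \emph{wake-up sets} $W_1,W_2$. Given one of them, say $W=\{l_1<l_2<\cdots\}$, the agent wakes in the last slot of the last tick $j_k$ with $\phi(j_k)=l_k$.

Over $m$ ticks, $j-\phi(j)$ changes by at most $m/g+1$. Each waiting time therefore lasts between $g-3$ and $g+6$ ticks, and hence between $g-3$ and $g+10$ slots. This agrees with Assumption \ref{as:clock}.

\begin{defn}
A design and a wake-up set determine three classes $\cX\subset\cP\subset\cA$ of functions of the bits and the tick.
\begin{itemize}
\item $\cP$ consists of all $f\circ\phi$ such that $f(l)$ is $\cF_l$-measurable and vanishes for $l$ before the onset.
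\item $\cX$ consists of all $f\circ\phi$ such that $f=0$ up to $l_1$ and $f$ is constant on each $(l_k,l_{k+1}]$. This constant is $\cF_{l_k}$-measurable and vanishes if $l_k$ precedes the onset.
\item $\cA$ consists of all $f$ such that each $f(j_k)$ is $\cF_{l_k}$-measurable and vanishes if $l_k$ precedes the onset.
\end{itemize}
The \emph{defect} is $V(\cX)-V(\cA)$.
\end{defn}
The class $\cA$ describes what the adversary may show to the agent, and $\cX$ describes the possible responses. Algorithm \ref{alg} displays the resulting environment.

\begin{algorithm}
\caption{Random environment of one agent}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a network, a design and a wake-up set
\STATE Let $X\gets z(\cX)$ and $Y\gets z(\cA)$
\STATE Draw $\psi$, the bits and a fair sign $\sigma$ independently
\STATE Set $u\gets-\sigma\big(\mu X+\tfrac12(Y-X)\big)$
\FOR{$t=1,\dots,T$}
\IF{$t$ is the last slot of some tick $j_k$}
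\STATE Wake the agent, whose current action is $x_t$
\STATE Report $\mu x_t+u(j_k)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{ana}
We first state the bound for the distance to the solution. Corollary \ref{cor} translates it to the usual error measures and compares it with the case of a global clock.

\begin{theorem}\label{thm}
For every $B>1$ there is $c\in(0,\frac12)$ with the following property. Let $\gamma\geq2$, let $T$ be sufficiently large in terms of $B$ and $\gamma$, and let $N\geq T^{6\gamma}$ and $0<\mu\leq T^{-1+c}$. For every uncoupled method there are an operator, a schedule and feedback errors satisfying Assumptions \ref{as:F} and \ref{as:clock} such that
\[\norm{\hat x-x^*}\geq\tfrac12\norm{x^*}\]
with probability at least $0.99$. The operator and the schedule are fixed before the run.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
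\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, let $\mu=T^{-1+c}$. With probability at least $0.99$,
\begin{align*}
\norm{F(\hat x)}&\gtrsim(N/K)^{1-c}\norm{x^*},\\
\max_{y\in\Omega}\fprod{F(y),\hat x-y}&\gtrsim(N/K)^{1-c}\norm{x^*}^2.
\end{align*}
Agents that can also read the global time reach distance $\frac14\norm{x^*}$ by time $\cO(B/\mu)$ on every instance satisfying the two assumptions.
\end{corollary}
\begin{proof}
Strong monotonicity gives $\norm{F(\hat x)}\geq\mu\norm{\hat x-x^*}$. For $y=(\hat x+x^*)/2$ it gives $\fprod{F(y),\hat x-y}\geq\mu\norm{\hat x-x^*}^2/4$.

With a global clock, the agents alternate between periods of length $B$ for observing and for moving. In this way they run $x\gets\mathrm{proj}_\Omega(x-F(x)/2)$ from $x=0$. This map is a $(1-\mu/2)$-contraction, because $I-F_0/(2-\mu)$ is nonexpansive. The errors add at most $T^{-\gamma}\norm{x^*}/\mu$ to the distance.
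\end{proof}
An agent can compute its component of this contraction from $x_i$ and $F_i(x)$. The theorem therefore applies equally to finding fixed points of Euclidean contractions.

The proof uses five lemmas. The first eliminates the method.

\begin{lemma}\label{lem:cert}
Suppose that the conclusion of Theorem \ref{thm} fails for some method. Then there is a network on the slots, with total ground conductance $1$ and total conductance at most $T^{3\gamma}$, in which every defect is at most $16\mu$.
\end{lemma}
\begin{proof}
A \emph{scenario} for an agent is an admissible schedule on the slots, a vector $u\in[-1,1]^T$ and a sign $\sigma$. When the agent wakes in slot $t$, it receives $u_t$ plus $\mu$ times its current action. Let $x_t$ be the mean of this current action over the private bits, and let $o\triangleq\mE(\hat x_i-\sigma)^2$. Put $x_0\triangleq\sigma$, $u_0\triangleq-\mu\sigma$ and
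\[d_{tt'}\triangleq(u_t-u_{t'})(x_t-x_{t'})-(u_t-u_{t'})^2,\quad0\leq t<t'\leq T.\]

Let $\zeta\triangleq T^{-2\gamma-1}/12$. Give each agent a finitely supported distribution of scenarios, and average over scenarios and agents. Consider the convex problem of maximizing the average of $o$, subject to the average of each $d_{tt'}$ being at least $-\zeta$.

\emph{Step 1: the value is at most $1/2$.} Suppose not, and sample the scenarios independently. Since $\zeta^2N\geq T$, Hoeffding's inequality gives one scenario per agent for which the average of $o$ exceeds $0.4$ and that of each $d_{tt'}$ is at least $-2\zeta$. Collect the agents' quantities into vectors $\mathbf u_t,\mathbf x_t\in\reals^N$. Put $x^*\triangleq\mathbf x_0$, $C_0\triangleq\{x^*\}$ and, for $t\geq1$,
\[C_t\triangleq\{x\in\Omega:|\fprod{\mathbf u_s,x-\mathbf x_t}|\leq\zeta N,\ 0\leq s\leq T\}.\]
For $x\in C_t$ and $x'\in C_{t'}$, expanding the square gives
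\[\norm{(x-2\mathbf u_t)-(x'-2\mathbf u_{t'})}^2\leq\norm{x-x'}^2+24\zeta N\,1_{t\neq t'}.\]
Let $e_0,\dots,e_T$ be orthonormal. Then the map
\[(x,\sqrt{12\zeta N}e_t)\mapsto x-2\mathbf u_t,\qquad x\in C_t,\]
is nonexpansive. Kirszbraun's theorem states that a nonexpansive map from a subset of one Euclidean space to another extends nonexpansively to the whole space. Call the extension $Q$, and define
\begin{align*}
F_1(x)&\triangleq\tfrac12(x-Q(x,0)),\\
F(x)&\triangleq\mu(x-x^*)+F_1(x)-F_1(x^*).
\end{align*}
This $F$ satisfies Assumption \ref{as:F}. On $C_t$ we have $\norm{F_1(x)-\mathbf u_t}^2\leq3\zeta N$, and so $\norm{F(x)-\mu x-\mathbf u_t}^2\leq12\zeta N$.

Report the values prescribed by the scenarios as long as the state in slot $t$ lies in $C_t$, and exact values afterwards. This respects the error budget. Under their scenarios the agents act independently. By Hoeffding's inequality, with probability at least $0.99$ all states lie in their sets $C_t$ and $\norm{\hat x-x^*}^2\geq N/4$. This contradicts the hypothesis.

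\emph{Step 2: multipliers.} The choice $u=-\mu\sigma\ones$ gives $d_{tt'}=0$ and is strictly feasible. By Lagrange duality there are $\lambda_{tt'}\geq0$ with
\[\frac1N\sum_i\sup_{\rm scenarios}\Big(o+\sum\lambda_{tt'}d_{tt'}\Big)+\zeta\sum\lambda_{tt'}\leq\frac12.\]
Each supremum is nonnegative. Thus $\sum\lambda_{tt'}\leq1/(2\zeta)$, and the supremum of some agent is at most $1/2$. Let $\cE_0$ have these conductances, with $\lambda_t\triangleq\lambda_{0t}$. For that agent and every scenario, $v\triangleq u+\mu\sigma\ones$ satisfies
\begin{align}\label{eq:cert}
o+\cE_0(v,x-\sigma\ones)-\cE_0(v,v)\leq\tfrac12.
\end{align}

\emph{Step 3: two tests.} Let $\Lambda\triangleq\sum_t\lambda_t$. First take $u=0$ and a fair sign. The agent learns nothing about $\sigma$, so $\mE\,o\geq1$, and \eqref{eq:cert} gives $(\mu+\mu^2)\Lambda\geq1/2$.

Next use Algorithm \ref{alg}, and let $D$ be the defect. We have $\sigma u\in\cA$. The mean action after wake-up $k$ thus depends only on $\sigma$ and $\cF_{l_k}$, and it does not depend on $\sigma$ if $l_k$ precedes the onset. Hence the average of $\sigma x$ over $\sigma$ is an element of $\cX$, evaluated at the ticks of the slots. On the other hand,
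\[\sigma v=\mu(\ones-X)-\tfrac12(Y-X)\]
is orthogonal to $\cX$. The term in \eqref{eq:cert} that contains $x$ therefore has mean zero. Using \eqref{eq:pyth} and $o\geq0$, we obtain
\[(\tfrac14+\mu)D-(\mu+\mu^2)V(\cX)\leq\tfrac12.\]
Since $V(\cX)\leq\Lambda$, it follows that $D\leq8(\mu+\mu^2)\Lambda\leq16\mu\Lambda$. Finally, divide all conductances by $\Lambda\geq2/3$.
\end{proof}

For the remaining lemmas, fix a network on the slots with total ground conductance $1$ and total conductance at most $T^{3\gamma}$. Assume that
\begin{align}\label{eq:hyp}
\hbox{every defect is at most }\kappa/T,\qquad1\leq\kappa\leq T^{1/50}.
\end{align}
We will show that $\kappa$ is at least a power of $T$.

Let $H=2^n$ be the largest power of two not exceeding $T^{1/20}$. Let $\cP_j$ be the class $\cP$ of the design with onset $j$ and no gaps. We measure oscillation by
\[\sO_U(r;f)\triangleq\max_{1\leq s\leq r}\mE\norm{\Delta_sf}_U^2.\]
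Splitting a long difference into short ones gives
\begin{align}\label{eq:chain}
\sO_U(r;f)\leq4(r/s)^2\,\sO_{U^{[r]}}(s;f),\qquad s\leq r.
\end{align}
The first layer of the clock allows us to assume that the network is locally translation invariant.

\begin{lemma}\label{lem:loc}
There are a tick $j_0$ and numbers $k(s)\geq0$, $s\in\{1,\dots,H,\infty\}$, with the following property. Put $Z\triangleq\{j_0\}^{[100H]}$, consider only onsets at least $j_0$, and restrict $\cA$ to functions vanishing before $j_0$. Then $\cE$ can be replaced by the form of a network such that:
\begin{enumerate}
\item[(a)] For $j\in Z$ and $s\leq H$, the conductance between $j$ and $j\pm s$ is $k(s)$. All other conductances at $j$, including the ground, sum to at most $k(\infty)$.
\item[(b)] $\sum_sk(s)\sO_Z(s\wedge H;f)\lesssim\en{f}^2$ for all $f$.
\item[(c)] $V(\cP_{j_0+H})-V(\cP_{j_0})\gtrsim H/T$.
\item[(d)] Every defect is $\lesssim\kappa/T$.
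\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: location.} Take the design with onset $j+1$ and no gaps, and a wake-up set that misses $j$. Then $\cX\subset\cP_{j+1}\subset\cP_j\subset\cA$. So $V(\cP_j)$ increases from $0$ at $j=1$ to $1$ at $j=T+1$ in steps of at most $\kappa/T$.

Only $\cO(T^{19/20})$ ticks lie in the first block or within $500H$ of the end of a block. They account for an increase of $o(1)$. Hence (c) holds for some $j_0$ in a later block, at distance at least $400H$ from both ends of that block. Let $a$ be the slope of the block, $b$ its first tick, and $Z'\triangleq Z^{[200H]}$.

\emph{Step 2: the new network.} After the first block we have $\psi=\tau+\xi$, where $\xi$ is independent of $\tau$. Continue $\xi$ to the left with slope $1$, and use $\tau+\xi$ everywhere. This does not change the energy of functions that are constant before $j_0$.

For an integer $\ell\neq0$, let $I_\ell(j,j')$ be the length of the set
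\[\{y\in[\xi(j),\xi(j+1)):\ y+\ell\in[\xi(j'),\xi(j'+1))\}.\]
The conductance between $j$ and $j'$ is obtained by integrating $\sum_t\lambda_{t,t+\ell}\,\varrho(t-y)$ over this set, summing over $\ell$, and averaging over $\xi$. For $j\in Z'$ we have $|y-\xi(b)|\leq3T^{1/10}$, and therefore
\[|\varrho(t-y)-\varrho(t-\xi(b))|\leq T^{-3/5}\varrho(t-y)+e^{-T^{1/21}}.\]
The last term accounts for the ends of the support of $\varrho$.

Put $\Lambda_\ell\triangleq\sum_t\lambda_{t,t+\ell}\,\varrho(t-\xi(b))$, which is independent of $a$. For $j\in Z'$, replace the conductance to $j'$ by $\sum_\ell\mE[\Lambda_\ell I_\ell(j,j')]$. If both ends lie in $Z'$, use the mean of the two resulting values. The same substitution turns the ground conductances on $Z'$ into a constant $k_0$.

Within $Z'$ we have $I_\ell(j,j+s)=\max\{0,a-|\ell-as|\}$. This does not depend on $j$ and vanishes unless $|s|\leq|\ell|$. Also $\sum_{j'}I_\ell(j,j')\leq2$. Hence (a) holds with $k(\infty)\triangleq k_0+4\sum_{|\ell|\geq H}\mE\Lambda_\ell$.

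\emph{Step 3: (c) and (d).} Let $\cE'$ be the new form. The total conductance is polynomial in $T$. So, for $|f|,|f'|\leq1$,
\[|\mE(\cE'-\cE)(f,f')|\leq T^{-3/5}\en{f}\en{f'}+T^{-2}.\]
Let $z,z'$ be the minimizers of one class for the two forms. Orthogonality gives
\[\norm{z'-z}_{\cE'}^2=\mE(\cE'-\cE)(\ones-z,z'-z).\]
As $\en{\ones-z}\leq1$, the seminorm of $z'-z$ is $\cO(T^{-3/5})$ for both forms. By \eqref{eq:pyth}, properties (c) and (d) pass to $\cE'$.

\emph{Step 4: (b).} Condition on all slopes except $a$, and let $\bar I_\ell$ be the mean of $I_\ell$ over $a$. We claim that, for some $\delta=\delta(g)>0$,
\begin{align}\label{eq:overlap}
\textstyle\sum_{j'}\min\{\bar I_\ell(j,j'),\bar I_\ell(j-s,j')\}\gtrsim1
\end{align}
whenever $j\in Z^{[H]}$ and $1\leq s\leq\max\{1,\delta(|\ell|\wedge H)\}$. We treat $\ell>0$; the other sign is symmetric.

For bounded $\ell$, the formula in Step 2 shows that $\bar I_\ell(j,j+\ell-1)$ and $\bar I_\ell(j,j+\ell)$ are both positive. This proves \eqref{eq:overlap} with $s=1$.

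For large $\ell$, set $a$ to the midpoint of its range, and choose $j^*$ with $|\xi(j^*)-\xi(j)-\ell|\leq2$. Let $D\gtrsim\ell\wedge H$ be the length of the part of $[j,j^*]$ inside the block. Suppose that $|j'-j^*|$ and $|j''-j|$ are at most $D/(64g)$. Then $\xi(j')-\xi(j'')-\ell$ is an affine function of $a$ with slope in $[D/2,2D]$, and its zero is within $1/(4g)$ of the midpoint. Its absolute value is at most $1/2$ with probability $\gtrsim1/D$, and in that case $I_\ell(j'',j')\geq1/2$. Summing over $j'$ proves \eqref{eq:overlap}.

By the triangle inequality through $j'$, followed by \eqref{eq:chain},
\[\sO_Z(|\ell|\wedge H;f)\lesssim\sum_{j\in Z'}\sum_{j'}\bar I_\ell(j,j')\,\mE(f_j-f_{j'})^2.\]
Multiply by $\Lambda_\ell$, sum over $\ell$, and average over the slopes. Together with $k_0\sO_Z(H;f)\leq4k_0\mE\norm{f}_{Z'}^2$, this gives (b).
\end{proof}

From now on $\cE$ is the form of Lemma \ref{lem:loc}, and all onsets are at least $j_0$. By (a), a function $f$ supported in $Z$ satisfies
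\begin{align}\label{eq:upper}
\cE(f,f)\leq\sum_{s\leq H}k(s)\norm{\Delta_sf}^2+2k(\infty)\norm{f}^2.
\end{align}
In particular, (c) implies $k\not\equiv0$.

\begin{defn}
For $1\leq r\leq H$, let
\begin{align*}
S(r)&\triangleq\textstyle\sum_sk(s)(s\wedge r)^2,\qquad w(r)\triangleq S(r)/r,\\
\sR_U(r;f)&\triangleq\textstyle\sum_sk(s)\sO_U(s\wedge r;f),\\
q_U(r;f)&\triangleq\sR_U(r;f)/S(r).
\end{align*}
A design is \emph{$(r,q)$-rough} if there is a set $U$ such that $U^{[10r]}$ lies in $Z$ and meets no gap, and $q_U(r;z(\cP))\geq q$.
\end{defn}
Note that $w(2r)/w(r)\in[\frac12,2]$. For $r'\leq r$ we also have
\begin{align}
\sO_U(r;f)/r^2&\leq4q_{U^{[r]}}(r;f),\label{eq:oq}\\
q_U(r;f)&\leq4q_{U^{[r]}}(r';f).\label{eq:mono}
\end{align}
The first inequality follows from \eqref{eq:chain}. For the second, consider the nonincreasing function $Q(s)\triangleq\max_{s\leq s'\leq r}\sO_U(s';f)/s'^2$. The quantity $q_U(r;f)$ is at most the mean of $Q(s\wedge r')$ with weights $k(s)(s\wedge r)^2$. The ratio of these weights to $k(s)(s\wedge r')^2$ is nondecreasing in $s$, so passing to the latter weights can only increase the mean. Now apply \eqref{eq:chain}.

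Let $\chi_\rho$ equal $1$ on $(-\infty,\rho]$, equal $0$ on $[2\rho,\infty)$, and be linear in between. The next inequality controls a sum over many scales by one roughness. It is the source of our gain.

\begin{lemma}\label{lem:hardy}
Let $r\leq R\leq H$ be powers of two, and let $\rho$ range over the powers of two in $[r,R]$. Let $f_p$ be finitely many random functions, where $f_p$ vanishes before $a_p$ and $J_p\triangleq[a_p,a_p+2R]\subset Z$. Suppose that $\sum_p\mE\norm{\Delta_sf_p}_{J_p}^2\leq\sO_U(s;z)$ for $s\leq r$. Then
\[\sum_\rho\frac1\rho\sum_p\en{\chi_\rho(\cdot-a_p)f_p}^2\lesssim q_U(r;z)\max_\rho w(\rho).\]
\end{lemma}
\begin{proof}
Translate each $a_p$ to $0$. In this proof, squared norms include the expectation and the sum over $p$, and norms of functions without a cutoff are taken on $J_p$. Put $O(s)\triangleq\max_{s'\leq s}\norm{\Delta_{s'}f}^2$ and $q\triangleq q_U(r;z)$. Since $f$ vanishes on the left, $O(r)\leq4(r/s)^2O(s)$ for $s\leq r$. In particular, $O(r)\leq4r^2q$.

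Write $f=v+e$ with $v=M_rf$. Then $\norm{e}^2\leq O(r)$ and $\norm{\Delta_se}^2\leq4O(s)$. Hence $\norm{\Delta_s(\chi_\rho e)}^2\lesssim O(s\wedge r)$ for every $s$. By \eqref{eq:upper}, $\en{\chi_\rho e}^2\lesssim S(r)q$. The part $e$ thus contributes $\lesssim w(r)q$ to the sum.

The function $v$ vanishes on the left, and $\norm{\nabla v}^2\leq4q$. Put $v_r\triangleq\chi_rv$ and $v_\rho\triangleq(\chi_\rho-\chi_{\rho/2})v$ for $\rho>r$. Hardy's inequality
\[\sum_{j=0}^{2R}\frac{v(j)^2}{(j+1)^2}\leq4\sum_{j=0}^{2R}(\nabla v(j))^2\]
gives $\sum_\rho\norm{\nabla v_\rho}^2\lesssim q$. Since $v_\rho$ is supported in $[0,2\rho]$, \eqref{eq:upper} gives $\en{v_\rho}^2\lesssim\rho\,w(\rho)\norm{\nabla v_\rho}^2$. Therefore
\[\frac{\en{\chi_\rho v}}{\sqrt\rho}\lesssim\sqrt{\max w}\sum_{\rho'\leq\rho}\sqrt{\rho'/\rho}\,\norm{\nabla v_{\rho'}}.\]
Young's convolution inequality completes the proof.
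\end{proof}

An agent cannot move between its wake-ups. For this reason, small defects limit the roughness of every design.

\begin{lemma}\label{lem:ends}
There is $\kappa_1\geq1$ with $\kappa_1\lesssim\kappa$ such that, for every power of two $r\leq H$:
\begin{enumerate}
\item[(i)] Every $(r,q)$-rough design has $q\lesssim\kappa/(Tw(1))$.
\item[(ii)] Some design is $(r,q)$-rough with $q\gtrsim1/(Tw(r))$.
\item[(iii)] $w(r)\geq w(1)/\kappa_1$ and $w(H)\leq\kappa_1w(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z=z(\cP)$, and let $X_1,X_2$ be the minimizers in $\cX$ for $W_1,W_2$. By (d) and \eqref{eq:pyth}, $\en{z-X_i}^2\lesssim\kappa/T$. Outside the gaps, $\nabla X_i(j)=0$ unless $j-1\in W_i$. The sets $W_i$ are disjoint, so on $U^{[r]}$,
\[(\nabla z)^2\leq(\nabla(z-X_1))^2+(\nabla(z-X_2))^2.\]
By (b), $\sR_{U^{[r]}}(1;z)\lesssim\kappa/T$. Now use \eqref{eq:mono}.

(ii) By (c), some $j\in[j_0,j_0+H]$ has $V(\cP_{j+r})-V(\cP_j)\gtrsim r/T$. By \eqref{eq:pyth}, this difference is at most $\en{\chi_r(\cdot-j)z(\cP_j)}^2$. Apply Lemma \ref{lem:hardy} with $R=r$ and $U=[j,j+2r]$.

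(iii) The first bound follows from (i) and (ii). For the second, let $z=z(\cP_{j_0+H})$, $u=z(\cP_{j_0})-z$ and $J=[j_0,j_0+H)$. Orthogonality gives
\[\en{u}^2=\cE(\ones-z,u)=\cE(\ones-z,u1_J).\]
Split $u1_J$ into two parts with disjoint supports, one vanishing on $W_1$ and the other on $W_2$. Each part lies in a class $\cA$ for the onset $j_0+H$, and $\en{z(\cA)-z}^2\lesssim\kappa/T$. Hence, by \eqref{eq:upper},
\[\en{u}^4\lesssim(\kappa/T)\,w(1)\norm{u}_J^2.\]
Since $u$ vanishes before $j_0$, \eqref{eq:oq} and (b) give
\[\norm{u}_J^2\leq\sO_J(H;u)\lesssim H\en{u}^2/w(H).\]
Combine these two bounds with $\en{u}^2\gtrsim H/T$.
\end{proof}

We now show that roughness can be amplified. Write $w_i\triangleq w(2^i)$ for $0\leq i\leq n$.

\begin{lemma}\label{lem:amp}
There is an even integer $A=A(g)\geq10$ with the following property. Let $2A\leq\alpha\leq\beta$ be integers, let $\ell\triangleq\beta-\alpha+A$, and suppose that
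\begin{align}
w_i&\leq2^{|i-\beta|/2}w_\beta&&(0\leq i\leq n),\label{eq:peak}\\
w_i&\leq2\cdot2^{-(\beta-\alpha)/2}w_\beta&&(\alpha-A\leq i\leq\alpha).\label{eq:valley}
\end{align}
If some design is $(r_0,q)$-rough with $2^{\beta+\ell/10}\leq r_0\leq H$ and $q>0$, then some design is $(2^{\alpha-A},2^{\ell/(1000A)}q)$-rough.
\end{lemma}
\begin{proof}
Put $h\triangleq2^\beta$, $r_1\triangleq2^{\alpha-A}$ and $G\triangleq A2^{(\beta-\alpha)/2}$. Then $2^{\ell/A}\leq G\leq2^\ell$, so it suffices to gain a factor $G^{1/1000}$. Let $\Gamma$ be the largest power of two not exceeding $G^{1/200}$, and set
\[r\triangleq h/\Gamma,\quad L\triangleq\Gamma^{14}h,\quad\epsilon\triangleq\Gamma^{-7},\quad m\triangleq S(h)/h^2.\]
We have $2^A\leq r_1\leq r$ and $L\leq r_0$. Hidden constants below do not depend on $A$, and we make $\Gamma$ large by increasing $A$.

Let $z=z(\cP)$ for the given design. By \eqref{eq:mono}, there is a set $U$ with $q_U(h;z)\geq q/4$ such that $U^{[9r_0]}$ lies in $Z$ and meets no gap. Put $U^+\triangleq U^{[2h]}$ and $\sR\triangleq\sR_U(h;z)$.

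\emph{Step 1: a dichotomy.} If $q_{U^+}(r;z)\geq\Gamma^{1/4}q_U(h;z)$, then by \eqref{eq:mono} the same design is $(r_1,\Gamma^{1/4}q/16)$-rough, and we are done.

Assume the opposite. By \eqref{eq:peak}, $S(r)\leq\Gamma^{-1/2}S(h)$, and so
\begin{align}\label{eq:fine}
\sR_{U^+}(r;z)\leq\Gamma^{-1/4}\sR.
\end{align}
Let $\bar k\triangleq\sum_{s>r}k(s)\leq\Gamma^2m$. We have $\sR\leq\sR_U(r;z)+\bar k\,\sO_U(h;z)$ and $\bar k\,\sO_{U^+}(r;z)\leq\sR_{U^+}(r;z)$. Consequently,
\begin{align}\label{eq:smooth}
\begin{aligned}
\sR&\leq2\Gamma^2m\,\sO_U(h;z),\\
\sO_{U^+}(r;z)&\leq2\Gamma^{-1/4}\sO_U(h;z).
\end{aligned}
\end{align}

\emph{Step 2: a delay measures the slope of $z$.} For $p\in U^{[h]}$, consider the candidate gap $[p-r,p]$ and the operator
\[T_pf(j)\triangleq f(j-\eta_p(j))-f(j).\]
The norms $\norm{T_pf}$ and $\norm{\nabla T_pf}$ are bounded by constants times the norms of $f$ and $\nabla f$ on the gap, respectively. Moreover, $\norm{T_pf}\leq r\norm{\nabla T_pf}$. Splitting $f$ into $M_sf$ and $f-M_sf$ therefore gives, for $s\leq r$,
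\begin{align}\label{eq:T}
\norm{\Delta_sT_pf}^2\lesssim D_p(s;f),\qquad\norm{T_pf}^2\lesssim D_p(r;f),
\end{align}
where $D_p(s;f)$ is the sum of $(f-M_sf)^2+(\Delta_sf)^2$ over the gap. Each tick lies in at most $r+1$ candidate gaps. Thus \eqref{eq:upper} and \eqref{eq:fine} give
\begin{align}\label{eq:cost}
\textstyle\sum_{p\in U^{[h]}}\en{T_pz}^2\lesssim h\sR.
\end{align}

Let $\theta_p$ be the trapezoid that equals $1$ on $p+[h/32,16h]$ and vanishes outside $p+[h/64,32h]$. Then $\en{\theta_p}^2\lesssim mh$. The supports of $T_pf$ and $\theta_p$ are disjoint, so by (a),
\[b_p(f)\triangleq-\cE(T_pf,\theta_p)=\textstyle\sum_j\nu(j-p)\,T_pf(j),\]
where $\nu(j-p)=\sum_{s\leq H}k(s)\theta_p(j+s)$.

By \eqref{eq:peak}, $S(h/16)\leq S(h)/4$ and $\sum_{s>16h}k(s)\leq m/4$. The lags in $[h/16,16h]$ therefore have total conductance at least $m/2$. Hence $m/2\leq\nu\lesssim m$ on the gap.

Writing $T_pf$ as a sum of increments, we obtain
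\[b_p(f)=-\bar\nu\,\nabla(\pi*f)(p),\]
where $\bar\nu=\sum_j\nu(j-p)\eta_p(j)\gtrsim mr^2$ and $\pi$ is a probability vector on $[0,r]$. Neither depends on $p$. Comparing $z$ with $\pi*z$ gives
\[\sO_U(h;z)\lesssim\sO_{U^+}(r;z)+(h/\bar\nu)^2\textstyle\sum_{p\in U^{[h]}}\mE\,b_p(z)^2.\]
By \eqref{eq:smooth}, the first term on the right can be absorbed, and
\begin{align}\label{eq:signal}
\textstyle\sum_{p\in U^{[h]}}\mE\,b_p(z)^2\gtrsim\Gamma^{-6}mh^2\sR.
\end{align}

\emph{Step 3: the reveal time matters.} Let $P$ be the intersection of $U^{[h]}$ with a residue class modulo $4L$. Add the gaps $[p-r,p]$, $p\in P$, to the design. Give each a new bit of mean $\epsilon$, revealed at $p+d$. Let $\cP^d$ be the resulting class, $z^d$ its minimizer, and $V_d$ its value. The classes shrink as $d$ grows.

The new gaps only delay local time. Once the new bits are fixed, an element of $\cP^d$ therefore belongs to the old class $\cP$. So $\ones-z$ is orthogonal to $\cP^d$, and $z^d$ is a projection of $z$ onto $\cP^d$.

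Put $y\triangleq z^L$, $e\triangleq y-z$, and
\[\delta_P\triangleq V_L-V_{h/64},\qquad E_P\triangleq\textstyle\sum_{p\in P}\en{T_pz}^2.\]
The function $z+\sum_{p\in P}\omega_pT_pz$ lies in $\cP^L$. By \eqref{eq:disj},
\begin{align}\label{eq:e}
\en{e}^2\leq2\epsilon E_P.
\end{align}

Let $y_p^0$ and $y_p^1$ be the conditional means of $y$ given the old bits and $\omega_p=0$ or $\omega_p=1$. Before its reveal tick, $\omega_p$ acts only through $\phi$. Hence
\[y_p^1-y_p^0=T_py_p^0+\tilde y_p,\]
where $\tilde y_p$ vanishes before $p+L$. Bessel's inequality for the orthogonal variables $\omega_p-\epsilon$, together with \eqref{eq:e}, gives
\[\textstyle\sum_{p\in P}\en{y_p^1-y_p^0}^2\leq\en{e}^2/(\epsilon(1-\epsilon))\leq4E_P.\]
The function $y_p^1-y_p^0$ vanishes on the support of $\theta_p$. By \eqref{eq:peak}, the total conductance from this support to $[p+L,\infty)$ is $\lesssim hS(L)/L^2\leq\Gamma^{-7}mh$. The Cauchy--Schwarz inequality on these edges gives
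\begin{align}\label{eq:err1}
\textstyle\sum_{p\in P}\mE\,\cE(\tilde y_p,\theta_p)^2\lesssim\Gamma^{-7}mhE_P.
\end{align}
Next, apply Jensen's inequality and \eqref{eq:T}, and then \eqref{eq:oq}, (b) and \eqref{eq:e}:
\begin{align}\label{eq:err2}
\sum_{p\in P}\mE\,b_p(y_p^0-z)^2&\leq2\sum_{p\in P}\mE\,b_p(e)^2\lesssim m^2r\,\sO_{U^+}(h;e)\nonumber\\
&\lesssim mh\en{e}^2\lesssim\Gamma^{-7}mhE_P.
\end{align}

Let $\Sigma_P\triangleq\sum_{p\in P}\mE\,b_p(z)^2$, and consider the test function
\[f\triangleq\textstyle\sum_{p\in P}(\omega_p-\epsilon)\,b_p(z)\,\theta_p.\]
The coefficient $b_p(z)$ is $\cF_p$-measurable and vanishes if $p$ precedes the onset. Thus $f\in\cP^{h/64}$, and $\en{f}^2\lesssim\epsilon mh\Sigma_P$. Since $z-z^{h/64}$ is orthogonal to $f$,
\[|\mE\,\cE(e,f)|=|\mE\,\cE(y-z^{h/64},f)|\leq\sqrt{\delta_P}\,\en{f}.\]
Averaging over the new bits gives
\[\frac{\mE\,\cE(e,f)}{\epsilon(1-\epsilon)}=\sum_{p\in P}\mE\big[b_p(z)\big(\cE(\tilde y_p,\theta_p)-b_p(y_p^0)\big)\big].\]
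Insert $b_p(y_p^0)=b_p(z)+b_p(y_p^0-z)$. The Cauchy--Schwarz inequality with \eqref{eq:err1} and \eqref{eq:err2} yields
\[\Sigma_P\lesssim mh\,(\Gamma^7\delta_P+\Gamma^{-7}E_P).\]
Sum over the $4L$ residue classes, and use \eqref{eq:cost} and \eqref{eq:signal}. For large $\Gamma$ we get $\sum_P\delta_P\gtrsim\Gamma^{-13}h\sR$. We may therefore fix $P$ with
\begin{align}\label{eq:density}
\delta_P/L\gtrsim\Gamma^{-41}\sR/h\gtrsim\Gamma^{-41}w_\beta\,q.
\end{align}

\emph{Step 4: revealing creates roughness.} Let $\rho$ range over the powers of two from $r_1$ to $R\triangleq2^{A/2}r_1$. For large $A$ we have $R\leq h/2000$. Since $V_d$ is nondecreasing, telescoping gives
\[\sum_{d=h/128}^{L-1}\frac{V_{d+\rho}-V_d}{\rho}\geq\delta_P\]
for each $\rho$. Hence some $d\in[h/128,L)$ satisfies
\begin{align}\label{eq:many}
\sum_\rho\frac{V_{d+\rho}-V_d}{\rho}\geq\frac{A\,\delta_P}{2L}.
\end{align}

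Let $\mE_p$ average over $\omega_p$. Put $a_p\triangleq p+d$ and
\[f_p\triangleq(z^d-\mE_pz^d)1_{[a_p,\infty)}.\]
Subtracting $\sum_p\chi_\rho(\cdot-a_p)f_p$ from $z^d$ removes its dependence on $\omega_p$ on $[a_p,a_p+\rho]$ and changes nothing in any gap. The result lies in $\cP^{d+\rho}$. By \eqref{eq:disj} and \eqref{eq:pyth},
\[V_{d+\rho}-V_d\leq2\textstyle\sum_{p\in P}\en{\chi_\rho(\cdot-a_p)f_p}^2.\]

Let $U'\triangleq\bigcup_{p\in P}[a_p,a_p+2R]$. Its enlargement by $10r_1$ lies in $Z$ and meets no old or new gap. On $(p,a_p)$ we have $z^d=\mE_pz^d$. Therefore $\Delta_sf_p=(I-\mE_p)\Delta_sz^d$ on $[a_p,a_p+2R]$ for $s\leq r_1$, and Lemma \ref{lem:hardy} applies to $U'$ and $z^d$. Together with \eqref{eq:valley}, \eqref{eq:density} and \eqref{eq:many}, it gives
\[q_{U'}(r_1;z^d)\gtrsim\frac{A\,\delta_P/L}{2^{-(\beta-\alpha)/2}w_\beta}\gtrsim\Gamma^{-41}Gq\geq G^{3/4}q.\]
For large $A$, the left side is thus at least $G^{1/1000}q$.
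\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}
Let $A$ be as in Lemma \ref{lem:amp}, and put $c_0\triangleq10^{-7}A^{-2}$. We show that \eqref{eq:hyp} is impossible for $\kappa=T^{c_0}$. Since $n\geq\frac1{20}\log T-1$, for large $T$ we have $\log\kappa_1+1\leq n/(8A)$. It remains to find many disjoint ranges of scales on which Lemma \ref{lem:amp} applies.

Define the envelope
\[\hat w_i\triangleq\max_{0\leq j\leq n}2^{-|i-j|/2}w_j.\]
Call $\alpha$ a \emph{record} if $2^{i/A}\hat w_i\leq2^{\alpha/A}\hat w_\alpha$ for all $0\leq i\leq\alpha$.

There are at least $n/(4A)$ records in $[0,n/2]$. To see this, let the maximum defining $\hat w_0$ be attained at $j$. Then $\hat w_i=2^{i/2}\hat w_0$ for $i\leq j$, so all these indices are records. This suffices if $j\geq n/(4A)$. Otherwise $\hat w_0\leq2^{j/2}w_0\leq2^{n/(8A)}w_0$. By Lemma \ref{lem:ends}(iii), the sequence $\log\hat w_i+i/A$ then rises by at least
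\[\frac n{2A}-1-\frac n{8A}-\log\kappa_1\geq\frac n{4A}\]
between $0$ and $\lfloor n/2\rfloor$. Its steps are at most $1$, and the claim follows.

Take a record $\alpha\in[2A,n/2]$, and let the maximum defining $\hat w_\alpha$ be attained at $\beta$. Then $\beta\geq\alpha$, since otherwise $\hat w_\beta\geq2^{(\alpha-\beta)/2}\hat w_\alpha$ would contradict the record property. Maximality and the triangle inequality give \eqref{eq:peak}. The record property gives \eqref{eq:valley}. Moreover, by Lemma \ref{lem:ends}(iii),
\[2^{(\beta-\alpha)/2}=w_\beta/\hat w_\alpha\leq2^{n-\beta}\kappa_1^2,\]
which implies $\beta\leq0.85n$. With $\ell=\beta-\alpha+A$, the interval
\[[\alpha-A,\ \beta+\lceil\ell/10\rceil]\]
therefore lies in $[0,n]$. It contains $\alpha$ and has at most $2\ell$ elements.

These intervals cover at least $n/(4A)-2A$ integers. Choosing the longest available interval at each step, we find a disjoint subfamily that covers at least a third as many. For large $T$, this subfamily has $\sum\ell\geq n/(30A)$.

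Start from the design of Lemma \ref{lem:ends}(ii) at scale $H$. Apply Lemma \ref{lem:amp} on the chosen intervals, from coarse scales to fine ones. The final design is rough at some scale with
\[q\gtrsim\frac{2^{n/(30000A^2)}}{Tw(H)}.\]
Parts (i) and (iii) of Lemma \ref{lem:ends} now give
\[\kappa^2\gtrsim2^{n/(30000A^2)}\gtrsim T^{1/(600000A^2)}.\]
This contradicts $\kappa=T^{c_0}$ for large $T$.

Hence every network of the kind produced by Lemma \ref{lem:cert} has a defect larger than $T^{-1+c_0}$. If the conclusion of the theorem failed, we would have $16\mu>T^{-1+c_0}$. The number of slots and the horizon differ by a factor that depends only on $B$, so the theorem holds with $c=c_0/2$. \qed

\end{document}
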